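# Algorithm Selection in Optimization without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MaxScore problem, randomized algorithms are run repeatedly on a set of instances under one time limit $T$, and only the best score on each instance counts. With no training data, how much extra time is needed to obtain a $1-\varepsilon$ fraction of the expected score of the Bayes-optimal policy, which knows the prior over score distributions?

We answer this question for unit runtimes, when the algorithms form $R$ known families and the score distributions are drawn independently from one unknown population per family. If each population is ordered by likelihood ratio, a rank-based tournament needs $O(R\log^{3/2}T)$ times more time, and this is optimal in the worst case. Stochastic order alone costs a factor $\Theta(RT)$. With no order assumption, the optimal factor is, up to logarithms, $R\sqrt T$ for three score values and $RT$ for four or more. For case-based priors with $K\le T/\log^2T$ cases and a fixed number (at least four) of score values, it is $RK$, again up to logarithms.

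## 1 Introduction

Algorithm selection usually relies on a model of how the algorithms perform, learned from earlier instances (Rice 1976). For restarting a Las Vegas algorithm, the worth of such a model is known. Luby, Sinclair, and Zuckerman (1993) gave a single restart schedule that is only logarithmically slower than the best schedule for the true runtime distribution, and proved that this is optimal. This paper asks the same question for optimization, where a run returns a score and many instances compete for the same time.

The setting is the MaxScore problem of Shperberg, Shimony, and Yehezkel (2019), who combined agents that play Angry Birds. For unseen levels they build a prior out of $K$ stored cases and update it as scores arrive. They leave two matters open. One is how much can be gained by learning the prior well. The other is whether the prior-free guarantees of bandit theory have a counterpart when the reward is a maximum.

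Against a policy that knows every score distribution, the second question has a negative answer (Nishihara, Lopez-Paz, and Bottou 2016). But training supplies only a distribution over score distributions. We therefore compare with the best policy that knows this prior exactly.

Informally (Section 2 has the definitions), each run takes unit time and returns one of $m\le\infty$ possible scores. The agents belong to $R$ known families. Each (agent, instance) pair draws a hidden score distribution, independently, from the population of its family. A *universal* policy does not know the populations. Its *slowdown* is the factor by which its time must be extended to reach a $1-\varepsilon$ fraction of the Bayes-optimal score.

Table 1 gives our bounds on the optimal slowdown. They hold for fixed $\varepsilon$, up to constants, in the worst case over the sets of agents, instances and score values.

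| Populations | Lower bound | Upper bound |
|---|---|---|
| $K\le T/\log^2T$ cases, $4\le m<\infty$ | $RK$ | $RKm\log^2(mT)$ |
| arbitrary, $m=3$ | $R\sqrt{T/\log T}$ | $R\sqrt T\log T$ |
| arbitrary, $m\ge4$ | $RT/\log^2T$ | $RT$ |
| stochastically ordered, $m=\infty$ | $RT$ | $RT$ |
| likelihood-ratio ordered, $m\ge3$ | $R\log T\sqrt{\min(m,\log T)}$ | the same |

Table 1: The price of not knowing the prior. The last lower bound uses one instance and many agents. The others hold whenever every family has at least $T$ (agent, instance) pairs.

We first bound what a policy can do with a known prior (Section 3). We then treat arbitrary priors (Section 4). Here low scores can act as a code for where the high scores are, and a universal policy keeps representatives of every behavior it can tell apart. Under likelihood-ratio order the overhead becomes polylogarithmic (Section 5), although the shapes of the distributions are unknown and the numbers of agents and instances are unbounded. Section 6 discusses earlier work.

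## 2 Formal Problem Statement

We are given instances $I$, agents $A$ partitioned into $R$ families, a time limit $T\ge2$, and a set $\mathcal S\subseteq[0,\infty)$ of $m$ possible scores. For $m=\infty$ we take $\mathcal S=[0,\infty)$. An *arm* is an (agent, instance) pair. At each time step a policy runs one arm and observes its score. The total score is the sum, over the instances, of the best score observed, or zero if there is none.

### Performance Models

Each family has a *population*, a measurable collection $(P_u)_{u\in[0,1]}$ of distributions on $\mathcal S$. Every arm has an independent hidden *type* $u$, uniform on $[0,1]$. Its runs are i.i.d. from the distribution $P_u$ of its family. The $R$ populations make up the *prior*. Unrelated agents correspond to $R=|A|$, and a pool of exchangeable configurations to $R=1$.

We consider three restrictions on a population:

1. It has $K$ *cases* if it contains at most $K$ distinct distributions. This is the score model of Shperberg, Shimony, and Yehezkel for instances with the same features.
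2. It is *stochastically ordered* if $P_u$ stochastically dominates $P_v$ whenever $u\le v$.
3. It is *likelihood-ratio ordered* if $dP_u/d(P_u+P_v)$ is nondecreasing in the score whenever $u\le v$.

In the last two, smaller types are better. The third restriction implies the second. It holds for natural exponential families, for shifts of a log-concave density, and for powers of a distribution function, with any distribution of the parameter.

An *informed* policy knows the prior, but not the types, and makes at most $T$ runs. The best expected total score of such a policy is $OPT(T)$. A *universal* policy knows only $I$, $A$, the families, $\mathcal S$, $T$ and a fixed $\varepsilon\in(0,1)$. It has *slowdown* $B/T$ on a class of priors if, for every prior in the class, its expected total score after $B$ steps is at least $(1-\varepsilon)OPT(T)$.

Our algorithms have a stronger property. A policy *$\varepsilon$-dominates* if, for every $x\ge0$, its expected number of instances with best score above $x$ is at least $1-\varepsilon$ times that of every informed policy. Integrating over $x$ gives the bound on total score.

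Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\varepsilon$. We write
$$h(P,Q)=1-\int\sqrt{dP\,dQ},\qquad h(u,v)=h(P_u,P_v).$$
The Hellinger distance $\sqrt h$ is a metric.

## 3 Analysis: Known Prior

### Limits of Informed Policies

Fix an informed policy, a threshold $x$, and a family with $d$ agents and $N=d|I|$ arms. Call a score above $x$ a *success*, and let $q(u)$ be its probability under $P_u$. Define
$$t(u)=\min\{T,\lceil1/q(u)\rceil\},\qquad \sigma(u)=1-(1-q(u))^T,$$
$$U(u)=\int_0^1\min\{t(u),1/h(u,v)\}\,dv,\qquad \theta(u)=\frac{T}{N\,U(u)}.$$
Here $1/0=\infty$, and $U(u)\ge1$. Roughly, $U(u)$ is the average cost of checking whether an arm has type $u$, and $\theta(u)$ is the fraction of the arms that can be checked in time $T$.

Pick an arm of the family uniformly at random. Let $\tau$ be the number of times that it is run. Let $s(u)$ be the probability that it produces a success, given that its type is $u$. Then
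$$\int_0^1E_u\tau\,du\le T/N,\qquad s(u)\le q(u)E_u\tau.\tag{1}$$

**Lemma 1.** *For every type $u$, $s(u)\le128\,\sigma(u)\theta(u)$.*

Proof: Write $t=t(u)$ and $q=q(u)$. Fix $v$, and put $h=h(u,v)$ and $n=\min\{t,\lceil1/h\rceil\}$.

Let $\psi_i$ be the probability that $\tau>i$, as a function of the first $i$ scores of the arm. Since the arms are independent, $\psi_i$ does not depend on the arm's type. Also $\psi_{i+1}\le\psi_i$. For densities $p_u,p_v$, set $f_i=(\psi_ip_u^{\otimes i})^{1/2}$ and $g_i=(\psi_ip_v^{\otimes i})^{1/2}$. Then $f_0=g_0$, and in $L^2$,
$$\|f_{i+1}-g_{i+1}\|^2\le\|f_i-g_i\|^2+2h\langle f_i,g_i\rangle.$$

Let $F=\sum_{i<n}\|f_i\|^2=E_u\min(\tau,n)$, and define $F'$ likewise for $v$. By Cauchy–Schwarz, $\|f_i-g_i\|^2\le2h\sqrt{FF'}$ for $i<n$. Hence
$$(\sqrt F-\sqrt{F'})^2\le\sum_{i<n}\|f_i-g_i\|^2\le2(n-1)h\sqrt{FF'}\le2\sqrt{FF'},$$
so $F\le16F'\le16E_v\tau$. Now $\min(\tau,n)\ge(n/t)\min(\tau,t)$. Integrating over $v$ and using (1) gives $E_u\min(\tau,t)\le16\,t\,\theta(u)$.

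Either $\tau\le t$ always, or $qt\ge1$. In both cases
$$s(u)\le qE_u\min(\tau,t)+\Pr{}_u(\tau>t)\le2qE_u\min(\tau,t).$$
Finally, $qt\le2\min(1,qT)\le4\sigma(u)$. □

The next two lemmas turn statements about single arms into domination. From now on, $\delta$ is a sufficiently small constant multiple of $\varepsilon$.

**Lemma 2.** *Consider a policy that treats the families independently. Suppose that for every threshold, informed policy and family there is a set $G$ of types with the following property. Put $a=\int_G\sigma$ and $b=\int_{G^c}s$. On each instance, the probability $y$ that the policy gets a success from this family satisfies*

*(A) $y\ge(1-C\delta)\big(1-(1-a)^d\big)$, and*

*(B) $y\ge(1-C\delta)\,z/(1+z)$ for some $z\ge c\,\delta^{-2}d\,b$.*

*Then the policy $\varepsilon$-dominates.*

Proof: Index the families by $r$, and draw the first $T$ scores of each arm in advance. An informed success comes either from an arm with type in $G$ that has a success among these scores, or from an arm with type outside $G$. So the informed policy succeeds on a random instance with probability at most $Y_1+Y_2$, where
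$$Y_1=1-\prod_r(1-a_r)^{d_r},\qquad Y_2=\sum_rd_rb_r.$$

Our policy succeeds on an instance with probability $Y=1-\prod_r(1-y_r)$. For $x_r\in[0,1]$, the function $w\mapsto1-\prod_r(1-wx_r)$ is concave on $[0,1]$. Therefore (A) gives $Y\ge(1-C\delta)Y_1$, and (B) gives $Y\ge(1-C\delta)z/(1+z)$ with $z=\sum_rz_r$.

If $z\ge1/\delta$, then $Y\ge1-C\delta$ and we are done. Otherwise $Y\ge c\delta z$, so $Y_2\le C\delta^2z\le C\delta Y$. Thus $Y_1+Y_2\le(1+C\delta)Y$. □

**Lemma 3.** *Suppose that $d$ arms are marked independently with probability $p$ each. Suppose also that each arm, given that it is marked, fails to produce a success with probability at most $C\delta^2$. Then some arm succeeds with probability at least $(1-C\delta)(1-(1-p)^d)$.*

Proof: Use only $d'=\min\{d,\lceil1/(\delta p)\rceil\}$ of the arms, so that $d'p\le2/\delta$. One of them is marked with probability
$$X=1-(1-p)^{d'}\ge\frac{d'p}{1+d'p}\ge\delta d'p/3.$$
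One of them is marked and fails with probability at most $C\delta^2d'p\le C\delta X$. Finally, either $d'=d$ or $X\ge1-\delta$. □

### Finding a Needle

All our lower bounds use *needle populations*. These have a *jackpot* score 1 and some tiny scores, called *grades*. An arm is *good* with probability $\alpha$. A run of a good arm returns the jackpot with probability $\rho\le8/T$, and otherwise a grade drawn from $P$. The remaining arms belong to at most $K$ cases $Q_i$, of probabilities $\beta_i$, which return only grades.

**Lemma 4.** *There is an absolute constant $c_0>0$ such that the following holds. If a family with at least $T$ arms has a needle population with*
$$\log(4K)\sum_i\frac{\beta_i}{h(P,Q_i)}\le c_0\alpha T,$$
*then $OPT(T)\ge\rho T/16$.*

Proof: Examine the arms one at a time. Abandon an arm as soon as its grades are more than $2K$ times as likely under some $Q_i$ as under $P$. Only the first jackpot and the first $T$ runs matter. So in the analysis we may let every run show a grade, decide jackpots by separate coins, and assume an unlimited supply of arms.

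By the maximal inequality for nonnegative supermartingales, a good arm is never abandoned with probability at least $1/2$. Thus at most $2/\alpha$ arms are examined in expectation.

Apply Markov's inequality to the square root of the likelihood ratio. An arm of case $Q_i$ survives $n$ runs with probability at most $\sqrt{2K}(1-h(P,Q_i))^n$. It therefore takes at most $C\log(4K)/h(P,Q_i)$ runs in expectation.

For small $c_0$, the expected number of runs on arms that are not good is at most $T/8$. With probability at least $3/4$, half or more of the first $T$ runs are on good arms. A jackpot occurs with probability at least $\frac34(1-e^{-\rho T/2})\ge\rho T/16$. □

## 4 Analysis: Arbitrary Unknown Priors

### Lower Bounds

**Theorem 1.** *Let $T$ be large, and let every family have at least $T$ arms. For a suitable score set, every universal policy has slowdown*

*(a) $\Omega(RK)$ on populations with $K$ cases, if $m\ge4$ and $K\le T/\log^2T$;*

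*(b) $\Omega(R\sqrt{T/\log T})$ on arbitrary populations, if $m=3$;*

*(c) $\Omega(RT)$ on stochastically ordered populations with two cases, if $m=\infty$.*

Proof: We may assume that the policy makes $B\le RT^2$ runs. Set $\rho=1/(RT^2)$, and make all grades at most $\rho/|I|$. Give all the families the same population of grade distributions. Then make one case in one family good by adding jackpots to it.

Let $n^*$ be the expected number of runs on good arms when the jackpots are switched off. The two processes agree until the first jackpot, so a jackpot occurs with probability at most $\rho n^*$. At most $\rho B\le1$ further jackpots are expected after it. The expected score is thus at most $\rho(2n^*+1)$. When Lemma 4 applies, the policy needs $n^*=\Omega(T)$ for every choice of the good case.

For (a), take the $k^2$ equally likely cases
$$\Big(\frac i{2k},\ \frac{i'}{2k},\ 1-\frac{i+i'}{2k}\Big),\qquad 0\le i,i'<k,$$
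on three grades. The quantity $h$ is at least half the squared total variation distance. Hence the sum of $1/h$ from one case to all the others is at most $Ck^2\log(2k)$, and Lemma 4 applies with $k=\max\{1,\lfloor c\sqrt K\rfloor\}$. The average of $n^*$ over the $Rk^2$ choices is at most $B/(Rk^2)$. So $B=\Omega(RKT)$.

For (b), use the $k$ cases $(i/k,1-i/k)$ on two grades. The sum of $1/h$ is at most $Ck^2$, so we can take $k=\lfloor c\sqrt{T/\log T}\rfloor$. The same averaging gives $B=\Omega(RkT)$.

For (c), arrange the grades in increasing pairs numbered $0,\dots,L$. In each pair, assign one grade to each of two cases, uniformly at random. The first case is uniform on its grades in pairs $0,\dots,L-1$. The second is uniform on its grades in pairs $1,\dots,L$. It has probability $\alpha=C/T$, and it is the one made good.

The second case stochastically dominates the first, with or without jackpots. Their supports are disjoint, so Lemma 4 applies. Average over the random assignment, with jackpots off. Whatever the types, the observations are within total variation distance $CB^2/L$ of i.i.d. uniform grades. For large $L$, the average of $n^*$ is therefore at most $2\alpha B/R$. So $B=\Omega(RT^2)$. □

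### The Niche Algorithm

Both of our algorithms have the following outline. Round $T$ up to a power of two, $T=2^J$. Put $t_j=2^j$ and $\Lambda=\lceil\delta^{-4}\rceil$. The families take turns, one step each, and each family plays rounds numbered up to $J$.

An arm present in round $j$ first gets $\lceil1/\delta\rceil t_j$ *solo runs*. These count towards the score but never affect a decision. If $j<J$, separate *selection runs* then determine which arms advance.

For the analysis, draw all solo runs in advance. Let $j(u)$ be the first round played that has $t_j\ge t(u)$. An arm of type $u$ is *lucky* if its solo runs for round $j(u)$ contain a success. Since $t(u)=T$ or $q(u)t(u)\ge1$, the probability $\lambda(u)$ of being lucky satisfies
$$\lambda(u)\ge(1-\delta)\sigma(u).\tag{2}$$

For finite $m$, the *niche algorithm* selects as follows.

1. Give each arm an independent uniform ticket in $[0,1]$. The $\min(N,\Lambda T)$ arms with the smallest tickets enter round 0.
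2. In round $j$, give each present arm $\lceil C_\delta\,m\,t_j\log(mT)\rceil$ selection runs, where $C_\delta$ is large and depends only on $\delta$. Two present arms are *neighbors* if the empirical distributions of these runs are within Hellinger distance $3/\sqrt{t_j}$.
3. An arm advances unless its selection runs showed the largest score in $\mathcal S$, or at least $\Lambda T/t_j$ of its neighbors have smaller tickets.

**Theorem 2.** *The niche algorithm $\varepsilon$-dominates with slowdown*

*(a) $O(RKm\log^2(mT))$ on populations with $K$ cases, for finite $m$ and without knowing $K$;*

*(b) $O(R\sqrt T\log T)$ on arbitrary populations, if $m=3$.*

*(c) If selection is omitted and all entrants advance, it $\varepsilon$-dominates with slowdown $O(RT)$ on arbitrary populations, for every $m\le\infty$.*

Proof: Call the selection runs *accurate* if, for every entrant and round $j$, the empirical distribution is within Hellinger distance $1/\sqrt{t_j}$ of the true one. For $n$ samples on $m$ values, the relative entropy of the empirical distribution from the true one exceeds $w$ with probability at most $(n+1)^me^{-nw}$ (Cover and Thomas 2006, Theorem 11.2.1). Relative entropy is at least $h$. So accuracy fails with probability at most $1/\Lambda$, even given all types, tickets and solo runs.

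*Time.* From a set of mutual neighbors, at most $\Lambda T/t_j$ arms advance. Under accuracy, arms of the same case are neighbors. Each round then costs $O(KTm\log(mT))$ runs, which gives the time bound in (a).

In (b), the empirical distributions of advancing arms are supported on two scores. Their square roots lie on a quarter circle, so these arms split into $O(\sqrt{t_j})$ sets of mutual neighbors. Summing over the rounds gives $O(T^{3/2}\log T)$ runs per family. In (c), each family uses $O(T^2)$ runs.

*Score.* Consider an arm of type $u$ and ticket $\xi$. By Markov's inequality, it is not entered with probability at most $N\xi/(\Lambda T)$. Under accuracy, each neighbor in round $j$ has a type $v$ with $h(u,v)\le25/t_j$. Apply Markov's inequality to the number of arms with such a type and a smaller ticket. The probability that this number reaches the quota in some round before $j(u)$ is at most
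$$\frac{N\xi}{\Lambda T}\int_0^1\sum_{j<j(u)}t_j\,\mathbf 1\{t_j\le25/h(u,v)\}\,dv\le\frac{50\,\xi}{\Lambda\theta(u)}.$$

Mark an arm if it is lucky and $\xi\le\delta^{-2}\theta(u)$. A marked arm succeeds if it reaches round $j(u)$, and also if it is dropped for showing the largest score. So it succeeds within the time bound except with probability $C\delta^2$. The marks are independent, with probability
$$p=\int_0^1\lambda(u)\min\{1,\delta^{-2}\theta(u)\}\,du.$$

Take $G=\{u:\theta(u)\ge\delta^2\}$. By (2) and Lemma 1, $p\ge(1-\delta)a$ and $p\ge c\delta^{-2}b$. Lemma 3 now gives (A), and gives (B) with $z=dp$. Lemma 2 completes the proof. □

## 5 Analysis: Likelihood-Ratio Ordered Priors

By Theorem 1(c), stochastic order does not improve the worst case. Likelihood-ratio order improves it exponentially.

### Lower Bound

Two things can still be hidden from a universal policy: how many runs it takes to recognize a good arm, and which score quantiles reveal it. Their costs multiply (see the appendix for the proof).

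**Theorem 3.** *Let $T$ be large and $3\le m\le\infty$. Take one instance and $T$ agents per family. For a suitable score set, every universal policy has slowdown $\Omega\big(R\log T\sqrt{\min(m,\log T)}\big)$ on likelihood-ratio ordered populations, even on those with two cases.*

### Comparing Two Arms

Sample means are not enough for a matching algorithm, because two arms may differ only far out in a tail. We compare ranks at all scales instead.

A *game* of length $n$, a power of two, is played as follows. Assign each of $n$ runs to one of the two arms by a fair coin. Label it $+1$ for the first arm and $-1$ for the second. Sort the runs by decreasing score, and within each block of tied scores replace the labels by their average.

Let $S_k$ be the sum of the first $k$ labels, and let $S'_k$ be minus the sum of the last $k$. With $\phi(z)=z\sqrt{1+z^2}$, compute
$$W=\sum_{k=1,2,4,\dots,n}\Big(\phi(S_k/\sqrt k)+\phi(S'_k/\sqrt k)\Big).$$
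The first arm wins if $W>0$, the second wins if $W<0$, and a coin decides otherwise. A *match* is the best of three independent games.

**Lemma 5.** *In a likelihood-ratio ordered population, the probability that type $u$ wins a match against type $v$ is nonincreasing in $u$. If $u\le v$, then $u$ loses with probability at most*
$$\min\Big\{\frac12,\ \frac{CD_n}{(n\,h(u,v))^2}\Big\},\qquad\text{where }D_n=\min(m,1+\ln n).$$

Proof: Averaging over ties is the same as taking the expectations of $S_k$ and $S'_k$ under random tie-breaking. For any fixed tie-breaking, raising a score labeled $+1$ cannot decrease either sum. Monotonicity follows from stochastic dominance. Exchanging the arms negates $W$, which gives the bound $1/2$.

Let $u\le v$ and $g=d(P_u-P_v)/d(P_u+P_v)$. This function is nondecreasing, with values in $[-1,1]$. The scores are i.i.d. from $(P_u+P_v)/2$. Under this distribution, $g$ has mean zero and second moment $\Delta\ge h(u,v)$.

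Condition on the scores. The original labels $e_1,\dots,e_n$, in sorted order, are then independent, with means $g_1\ge\dots\ge g_n$. Let $\bar g$ be the average of these means, and let $n_i$ be the last position in the tie block of $i$. We have $S_k=\sum_ic_{ki}e_i$, where
$$0\le c_{ki}\le\min(1,k/n_i),\qquad\sum_ic_{ki}=k,\qquad\sum_i1/n_i\le D_n.$$
The last bound holds because $n_i\ge i$ and each block contributes at most 1.

*Mean.* Write $S_k/\sqrt k=\mu_k+\eta_k$, where $\eta_k$ is centered and has variance at most 1. Then
$$\mu_k=k^{-1/2}\sum_{i\le k}g_i\ge\sqrt k\max(g_k,\bar g).$$
Writing $\pm$ for positive and negative parts, we obtain
$$\sum_k(\mu_k^+)^2\ge\sum_i(g_i^+)^2,\qquad\mu_k^-\le\sqrt k\,|\bar g|.\tag{3}$$

The function $\phi$ is odd, with $0<\phi'(z)\le2(1+|z|)$ and $\phi'''(z)=3(1+z^2)^{-5/2}$. In particular $\phi'$ is even and convex.

Replace the summands of $\eta_k$ by their negatives, one at a time. The first two moments are unchanged, and the absolute third moments sum to at most $2/\sqrt k$. By Taylor's theorem, $E\phi(\mu_k+\eta_k)$ and $E\phi(\mu_k-\eta_k)$ differ by at most $2/\sqrt k$. Their average is
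$$\frac12E\int_{-\mu_k}^{\mu_k}\phi'(\eta_k+w)\,dw.$$
If $\mu_k\ge0$, this is at least $\phi(\mu_k)\ge\mu_k^2$, because $\phi'$ is even and convex. If $\mu_k<0$, it is at least $-4|\mu_k|-2\mu_k^2$.

The same holds for $S'_k$, with the order reversed and $-g$ in place of $g$. Let $V$ be the sum of $(\mu_k^+)^2$ over both halves of $W$, and let $F=1+n\bar g^2$. By (3),
$$V\ge\sum_ig_i^2,\qquad EW\ge V-CF.\tag{4}$$

*Variance.* Put $d_{ki}=c_{ki}/\sqrt k$. The properties of $c_{ki}$ give
$$\sum_kd_{ki}\le\frac C{\sqrt{n_i}},\qquad\sum_i\frac{d_{ki}}{\sqrt{n_i}}\le\frac1{\sqrt k}\sum_{i\le k}\frac1{\sqrt i}\le2.$$
Resampling $e_i$ changes the first half of $W$ by at most $C\sum_kd_{ki}(1+|\mu_k|)$ in $L^2$. By Cauchy–Schwarz, the square of this bound is at most
$$\frac C{n_i}+\frac C{\sqrt{n_i}}\sum_kd_{ki}\mu_k^2.$$
Sum over $i$, apply the Efron–Stein inequality, and treat the second half likewise. This gives
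$$\operatorname{Var}W\le C(D_n+V+F).\tag{5}$$

*Conclusion.* We may assume that $n\Delta$ exceeds a large constant times $\sqrt{D_n}$, since otherwise the bound is trivial. Over the random scores, $\sum_ig_i^2$ has mean $n\Delta$ and variance at most $n\Delta$. Also $E[n\bar g^2]=\Delta\le1$. Except with probability $C/(n\Delta)$, therefore, $V\ge n\Delta/2$ and the term $CF$ in (4) is at most $V/2$.

By (4), (5) and Chebyshev's inequality, a game is lost with probability at most
$$\frac{CD_n}{(n\Delta)^2}+\frac C{n\Delta}\le\frac{C\sqrt{D_n}}{n\Delta}.$$
A match is lost only if two games are lost. □

### The Tournament Algorithm

The *tournament algorithm* follows the outline of Section 4, with the same solo runs. If $N<\Lambda$, it simply runs each arm $T$ times. Otherwise:

1. Let $j_0$ be the least $j\ge0$ with $\Lambda T/t_j\le N$. Put $\nu=\min\{\lfloor Nt_{j_0}/T\rfloor,2\Lambda\}$ and $k_j=\nu T/t_j$. Note that $\nu\ge\Lambda$.
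2. Place $k_{j_0}$ random arms, in random order, at the leaves of $\nu$ complete knockout brackets. Play starts in round $j_0$.
3. In round $j<J$, paired arms play a match with game length $Lt_j$, and the winners advance. Here $L$ is the least power of two with $L^2\ge\min(m,\log_2T)$.

Round $j$ has $k_j$ arms. The algorithm uses scores only through comparisons.

**Theorem 4.** *For all sets of agents and instances, the tournament algorithm $\varepsilon$-dominates with slowdown $O\big(R\log T\sqrt{\min(m,\log T)}\big)$ on likelihood-ratio ordered populations.*

We first bound the chance that an arm survives. Let $w_j(u)$ be the probability that an arm of type $u$ is present in round $j$. The occupants of the slots in round $j$ are independent, and their types have density $Nw_j/k_j$. Let $p_j(u)$ be the probability that an occupant has type at most $u$. Let $\ell_j(u)$ be the probability that type $u$ loses to an occupant. Then $w_{j+1}=w_j(1-\ell_j)$.

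Call $u$ *crowded* if $j(u)>j_0$ and $p_{j(u)}(u)>\delta^2$. Write $w(u)=w_{j(u)}(u)$.

**Lemma 6.** *If $u$ is not crowded, then $\ell_i(u)\le2/3$ in every round $i<j(u)$, and*
$$1/w(u)\le1+C\delta^2+C\delta^4/\theta(u).$$

Proof: Either $\nu=\lfloor Nt_{j_0}/T\rfloor$, or $j_0=0$ and $\nu=2\Lambda$. In both cases
$$1/w_{j_0}=N/k_{j_0}\le1+1/\Lambda+1/(\Lambda\theta(u)).\tag{6}$$
This settles $j(u)=j_0$. Assume $j=j(u)>j_0$, and suppress the argument $u$.

The better type wins a match with probability at least $1/2$, so $p_i$ is nondecreasing in $i$. Hence $p_i\le\delta^2$ and $\ell_i\le(1+p_i)/2\le2/3$ for $i<j$.

By Lemma 5, $\ell_i(v)$ is nondecreasing in $v$. Thus $w_i(v)\le w_i(u)$ for $v\ge u$, while for $v\le u$ the ratio $w_i(v)/w_i(u)$ is nondecreasing in $i$. The first fact, together with Lemma 5 and $D_{Lt_i}\le CL^2$, gives
$$\frac1{w_{i+1}}-\frac1{w_i}\le\frac{3\ell_i}{w_i}\le\frac{3p_i}{w_i}+\frac{CN}{\Lambda T}\int_u^1t_i\min\Big\{1,\frac1{(t_ih(u,v))^2}\Big\}dv.$$
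The second fact gives
$$\frac{p_i}{w_i}=\frac N{k_i}\int_0^u\frac{w_i(v)}{w_i(u)}\,dv\le2^{i-j}\frac{p_j}{w_j}.$$

Now sum over $i<j$. Since $t_{j-1}<t(u)$, the integrands in the first display add up to at most $C\min\{t(u),1/h(u,v)\}$. Therefore
$$\frac{1-3p_j}{w_j}\le\frac1{w_{j_0}}+\frac C{\Lambda\theta(u)}.$$
Apply (6) and $p_j\le\delta^2$. □

Proof of Theorem 4: Each of the at most $J+1$ rounds costs $O(LT)$ runs per family, which gives the time bound. It remains to check the conditions of Lemma 2. If $N<\Lambda$, take $G=[0,1]$. Otherwise, let $G$ consist of the uncrowded types with $\theta(u)\ge\delta^2$, and let $G'$ consist of the other uncrowded types.

*Types in $G$.* Here $w(u)\ge1-C\delta^2$. Mark the lucky arms with types in $G$. Lemma 3 and (2) give (A).

*Types in $G'$.* Here $w(u)\ge c\delta^{-2}\theta(u)$. Say that an arm *scores* if its type $u$ is in $G'$, it is lucky, and it reaches round $j(u)$. By (2) and Lemma 1, this has probability
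$$p=\int_{G'}w\lambda\ge c\delta^{-2}\int_{G'}s.$$

We claim that two given arms both score with probability at most $(1+2/\Lambda)p^2$. Both are entered with probability at most $w_{j_0}^2$. Given this, they share a bracket with probability at most $1/\Lambda$. In different brackets they score independently.

Suppose that they share a bracket and would meet in round $i$. Condition on their types $u,v\in G'$, with $j(u)\le j(v)$. Both can score only if $j(u)\le i$. The event for the first arm then depends only on its own sub-bracket below that meeting.

For the second arm, drop the requirement of winning in round $i$, if there is one. What remains is to be lucky and to beat the winners of the other sub-brackets on its path. This event is independent of the first arm's sub-bracket. Its probability is at most 3 times the original one, since $\ell_i(v)\le2/3$ when $i<j(v)$. The claim follows.

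The second moment method, applied to the $d$ arms of an instance, now gives
$$y\ge\frac{dp}{1+(1+2/\Lambda)dp}.\tag{7}$$

*Crowded types.* Let $u$ be crowded and $j=j(u)$. Then $t_j<2t(u)$, so $q(u)t_j\le4$. Each slot of round $j$ holds a type $v\le u$ with probability above $\delta^2$, and such a type has $q(v)\ge q(u)$. So each slot, independently, gets a solo success in this round with probability at least $\delta^2q(u)t_j/5$.

Arms were assigned to leaves at random. Given that $Z$ slots succeed, they all miss a given instance with probability at most $(1-d/N)^Z$. It follows that
$$1-y\le\exp\Big(-\frac{d\,q(u)T}{5\delta^2N}\Big).$$
Take the supremum over crowded $u$ and use (1):
$$y\ge1-e^{-z}\ge\frac z{1+z}\qquad\text{for }z=\frac d{5\delta^2}\int_{\rm crowded}s.\tag{8}$$

Either $G'$ or the crowded types carry at least half of $b$. So (7) or (8) gives (B). □

## 6 Discussion

We determined the price of not knowing the prior in MaxScore with unit runtimes and independent arms. It is known up to a constant for ordered populations, and up to logarithms for arbitrary ones. For a fixed number of score values, a base of $K$ cases saves at most a factor of about $RK$ in time. The tournament does not even need to know $T$: running it for $T=2,4,8,\dots$ in turn costs only a constant factor. Our constants are large, and we make no claim about short competitions.

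With a single instance, MaxScore is the max $k$-armed bandit (Cicirello and Smith 2005; Streeter and Smith 2006; Carpentier and Valko 2014). These works compete with the best arm under extreme-value assumptions. Nishihara, Lopez-Paz, and Bottou (2016) measured regret as a ratio of times, as we do, and showed that in general it can be as large as the number of arms. The factor $R$ in our lower bounds is the same phenomenon. Bae (2026) allocates restarts across instances whose score distributions are known up to location.

The closest work on unknown populations concerns mean rewards. Chandrasekaran and Karp (2014) search for a biased coin by a sequential likelihood test, the idea behind Lemma 4. Jamieson, Haas, and Recht (2016) adapt to unknown coin parameters within logarithmic factors, and derive lower bounds from mixture detection. Pilliat (2025) adapts to general unknown distributions of the arm means. Our comparison is with the Bayes-optimal policy itself, which may use every feature of the score distributions, and our objective is a sum of maxima.

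Several ingredients come from elsewhere. Halving the field while doubling the effort is the schedule of successive halving (Karnin, Koren, and Somekh 2013). Knockouts with growing matches go back to Feige et al. (1994). Quotas among similar candidates are a form of niching (Goldberg and Richardson 1987). The recursion in Lemma 1 is a version of Hellinger subadditivity (Jayram 2009). The statistic $W$ is a signed, dyadic relative of that of Anderson and Darling (1952). A $\sqrt{\log}$ factor, and sparse random alternatives like ours, occur in non-sequential Gaussian testing over the monotone cone (Wei, Wainwright, and Guntuboyina 2019).

Several questions remain open. Runtimes that depend on the type carry information, and interrupting such runs brings in the restart problem. A difficulty shared by all agents on an instance makes the arms dependent. Finally, Theorem 3 uses many agents, and we do not know whether Theorem 4 is tight for one agent and many instances.

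## Appendix: Proof of Theorem 3

*The alternatives.* Let $D=\min\{m-2,\lfloor(\log_2T)/20\rfloor\}$. The grades are numbered $0,\dots,D$ in increasing order, and are worth at most $1/T$. Let $Q$ give probability $2^{-k}$ to the grades $k$ and above.

For $1\le k\le D$, let $f_k$ be the indicator of the grades $k$ and above, standardized to mean 0 and variance 1 under $Q$. Then $|f_k|\le2^{D/2}$ and $0\le E_Qf_kf_l\le2^{-|k-l|/2}$. Hence, for all real $c_k$,
$$E_Q\Big(\sum_kc_kf_k\Big)^2\le6\sum_kc_k^2.\tag{9}$$

Let $\mathcal T$ be the set of powers of two in $[T^{0.1},T^{0.2}]$. For $t\in\mathcal T$ and $Y\subseteq\{1,\dots,D\}$, put
$$\gamma=\frac1{2\sqrt t},\qquad F=\prod_{k\in Y}(1+\gamma f_k),\qquad dP_{t,Y}=\frac F{E_QF}\,dQ.$$
The function $F$ is nondecreasing and uniformly $1+o(1)$. Its factors are positive and nondecreasing with mean 1, so $E_QF\ge1$ by Chebyshev's association inequality.

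The jumps of $F$ are within a factor 2 of those of $\gamma\sum_{k\in Y}f_k$. The $f_k$ are nonnegatively correlated, so the variances of these two functions are within a factor 4. With (9), this gives
$$h(P_{t,Y},Q)\ge c|Y|/t,\qquad\chi^2(P_{t,Y}\,\|\,Q)\le6|Y|/t.\tag{10}$$

Choose $Y$ by including each $k$ independently with probability $p=D^{-1/2}$. Write $\Pr_t$ for the law of a sequence that is i.i.d. from $P_{t,Y}$ given this random $Y$. The next lemma says that the different values of $t$ must be paid for separately.

**Lemma 7.** *For every bounded randomized stopping time $\tau$,*
$$\sum_{t\in\mathcal T}t\Pr{}_t(\tau\ge t)\le C\,E_Q\tau.$$

Proof: All unmarked probabilities and expectations are under $Q$. For the grades $x_1,x_2,\dots$ and a given $t$, define the martingales
$$V_k(n)=\sum_{i\le n}f_k(x_i),\qquad M_k(n)=\prod_{i\le n}\big(1+\gamma f_k(x_i)\big)-1.$$
Then $M_k=\gamma V_k+X_k$, where $X_k(n)=\gamma\sum_{i\le n}M_k(i-1)f_k(x_i)$. Put $V=p\sum_kV_k$ and $X=p\sum_kX_k$.

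Since $E_QF\ge1$, the likelihood ratio of $\Pr_t$ to $Q$ is at most
$$\prod_k(1+pM_k)\le\exp(\gamma V+X).$$
One observation at most doubles the likelihood ratio. Change measure at the first time that it exceeds $e^2$, or at time $t$ if there is no such time up to $t$. This yields
$$\Pr{}_t(\tau\ge t)\le C\Big[\Pr(\tau\ge t)+\Pr\big(\max_{n\le\tau}\gamma V(n)>1\big)+\Pr\big(\max_{n\le\tau\wedge t}X(n)>1\big)\Big].\tag{11}$$

Multiply by $t$ and sum over $\mathcal T$. The first term contributes at most $CE\tau$. The event in the second implies $t\le\max_{n\le\tau}V(n)^2$, and $V$ does not depend on $t$. By Doob's inequality and (9), this term also contributes at most $CE\tau$.

For the third term, let $\Gamma_{k,t}=E\sum_{i\le\tau\wedge t}M_k(i-1)^2$. The maximal inequality and (9) give
$$t\Pr\big(\max_{n\le\tau\wedge t}X(n)>1\big)\le\frac CD\sum_k\Gamma_{k,t}.$$
It suffices to show that $\sum_t\Gamma_{k,t}\le CE\tau$ for each $k$.

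For $n\le t$ we have $EX_k(n\wedge\tau)^2\le\gamma^2\Gamma_{k,t}$. Hence
$$\Gamma_{k,t}\le2\gamma^2E\sum_{i\le\tau\wedge t}V_k(i-1)^2+2t\gamma^2\Gamma_{k,t}.$$
Since $2t\gamma^2=1/2$, this gives $\Gamma_{k,t}\le t^{-1}E\sum_{i\le\tau\wedge t}V_k(i-1)^2$. Every $t\in\mathcal T$ is at least $2^D$, so
$$\sum_t\Gamma_{k,t}\le4E\sum_{i\le\tau}y_i,\qquad\text{where }y_i=\frac{V_k(i-1)^2}{i+2^D}.$$

Because $|f_k|\le2^{D/2}$, the conditional expected increase of $V_k^4$ in one step is at most $8V_k^2+3\cdot2^D$. So the conditional expected increase of $V_k(i)^4/(i+2^D)$ at step $i$ is at most
$$8y_i+3-y_i^2\le24-y_i.$$
This process is nonnegative and starts at zero. Optional stopping gives $E\sum_{i\le\tau}y_i\le24E\tau$. □

*The priors.* Call $Y$ *typical* if $\sqrt D/2\le|Y|\le16\sqrt D$. By the Paley–Zygmund and Markov inequalities, this has probability at least $1/16$.

For a family $r$, a value $t\in\mathcal T$ and a typical $Y$, define a prior as follows. Family $r$ has the needle population with
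$$P=P_{t,Y},\qquad\rho=8/T,\qquad\alpha=\frac{C_1t}{T\sqrt D}\le C_1T^{-0.8},$$
and the single other case $Q$. All other arms have distribution $Q$. These populations are likelihood-ratio ordered. For a large constant $C_1$, (10) and Lemma 4 give $OPT(T)\ge1/2$.

*Reduction to single arms.* Fix a universal policy with $B$ runs. Let $\tau_i$ be the number of runs on arm $i$ when all other arms have distribution $Q$. This is a randomized stopping time for the scores of arm $i$, and $\sum_iE_Q\tau_i\le B$. We claim that under the prior $(r,t,Y)$,
$$\Pr(\text{jackpot})\le\alpha\sum_{i\text{ in family }r}\Pr{}_t(\tau_i\ge t\mid Y)+o(1),\tag{12}$$
where the $o(1)$ term is uniform as $T\to\infty$.

Consider a modified model in which a good arm returns $t$ grades from $P_{t,Y}$, and grades from $Q$ thereafter. In the real model, the probability that some arm has a jackpot among its first $t$ scores is at most $T\alpha t\rho=o(1)$. Outside this event, the models can be coupled to agree until some good arm has been run $t$ times, and no jackpot occurs earlier. So it suffices to bound the probability that, in the modified model, some good arm is run $t$ times.

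Take a union bound over that arm $i$, which is good with probability $\alpha$. By (10), the score sequence of any other arm in the family has $\chi^2$ divergence at most $\alpha^2e^{96\sqrt D}$ from an i.i.d. $Q$ sequence. The other arms are independent, so their joint divergence is at most
$$\exp\big(T\alpha^2e^{96\sqrt D}\big)-1\le T^{-0.6+o(1)}.$$
Replacing all of them by $Q$ changes any probability by at most $T^{-0.3+o(1)}$. The union bound multiplies this error by $T\alpha\le C_1T^{0.2}$. This proves (12).

*Averaging.* Average (12) over uniform $r$, uniform $t$, and $Y$ conditioned on being typical. By Lemma 7, for some prior the probability of a jackpot is at most
$$\frac C{R\,|\mathcal T|\,T\sqrt D}\sum_i\sum_{t\in\mathcal T}t\Pr{}_t(\tau_i\ge t)+o(1)\le\frac{CB}{RT\sqrt D\log T}+o(1).$$
The grades add at most $1/T$ to the expected score. Reaching $(1-\varepsilon)/2$ therefore requires $B=\Omega(RT\sqrt D\log T)$, and $D=\Theta(\min(m,\log T))$. □
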